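\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{algorithmic}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\gain}{\mathrm{gain}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cM}{\mathcal{M}}

\title{Releasing the Entire Coverage Function\\ under Edge Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Edge-differential privacy for set systems, introduced by Dhulipala and Li, hides the membership of one element in one set. For Max Cover, its guarantees have since been matched under the stronger notion of node-privacy. We ask whether edge-privacy allows something more ambitious: publishing a synthetic set system in which every union of sets has about the right size.

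We show that it does. Given $m$ sets, an $\epsilon$-edge differentially private algorithm can output a set system which preserves the coverage of all subcollections $A$ at once, up to a factor $1\pm\eta$ and an additive error of $O(|A|\log^2(m)/(\eta\epsilon))$. Under node-privacy, single sets already require error $\Omega(m/\epsilon)$. For subcollections of at most $k\ge2$ sets, we show that the optimal additive error is $\Theta(k\log(k)\log(m/k)/(\eta\epsilon))$, provided that $\epsilon$ and $\eta$ are below an absolute constant, $m\ge k/\eta^3$, and the universe is large enough.

The same method releases all $k$-way marginals of $m$ binary attributes with maximum error $\alpha$ from $O(k\log(2k)\log(em/k)/(\alpha^2\epsilon))$ records under pure per-attribute privacy. This answers a question of Ghazi, Kumar, Manurangsi, and Steinke. Our upper bounds are information-theoretic: the algorithms search over exponentially many candidates.
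\end{abstract}

\section{Introduction}

This paper is about the objective function of the Max Cover problem. Given a universe $\cU$ of $n$ elements and a set system $\cS=(S_1,\ldots,S_m)$, the \emph{coverage function} assigns to each $A\subseteq[m]$ the value
$$\cov_\cS(A)=\left|\textstyle\bigcup_{i\in A}S_i\right|.$$
Dhulipala and Li~\cite{DL24} proposed to study coverage under \emph{edge-differential privacy}, which protects each individual fact of the form $u\in S_i$. They considered the task of privately choosing $k$ sets with large coverage, for which the right additive error is $k/\epsilon$ up to logarithmic factors. Often, however, the owner of the data does not know which problem will have to be solved.

\begin{example}
A health department knows which of $m$ locations each resident visits, and must keep every single visit confidential. One district wants the best five sites for a clinic. Another has a budget and a different rent at each site. A charity wants to know how many more people it would reach by joining an existing program. Each request is a question about the coverage function, and answering each one separately uses up more of the privacy budget. The department would rather publish one synthetic table of visits and let everyone work with it.
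\end{example}

For such a table to be useful, its error on a union of $k$ sets should be close to the $k/\epsilon$ that we would pay for one Max Cover instance. It is not clear that this is possible, because a single membership affects $\binom{m-1}{k-1}$ such unions.

\begin{example}\label{ex:rr}
Suppose that the department flips each entry of the table independently with probability $\rho$ and publishes the result. If $\rho\approx1/k$, then any $k$ entries of a row are untouched with constant probability, and the fraction of residents in each union of $k$ sets can be estimated well. But the privacy parameter is about $\log k$. To get $\epsilon\le1$, the flip probability must be at least a constant, and then the usual unbiased estimator has variance exponential in $k$. Subsampling the residents does not repair this, since the other entries of a row can reveal whether it was sampled.
\end{example}

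\subsection{Our Contributions}

We show that the whole coverage function can be published with nearly the same error as is needed to maximize it. Logarithms are natural unless a base is shown, and asymptotic notation hides only absolute constants.

\begin{theorem}\label{thm:main}
Let $1\le k\le m$, $\epsilon>0$, and $\eta,\beta\in(0,1)$. There is an $\epsilon$-edge differentially private algorithm which outputs a system $\hat\cS$ of $m$ subsets of $\cU$ such that, with probability at least $1-\beta$, every $A\subseteq[m]$ with $1\le|A|\le k$ satisfies
$$|\cov_{\hat\cS}(A)-\cov_\cS(A)|\le\eta\cdot\cov_\cS(A)+O\left(\frac{\log(2k)}{\eta\epsilon}\left(|A|\log\frac{em}{|A|}+\log\frac1\beta\right)\right).$$
\end{theorem}

The additive error depends neither on $n$ nor on the degrees of the elements. With $k=m$, the theorem covers all $2^m$ unions at a cost of $O(\log^2(m)/(\eta\epsilon))$ per set in the union. One can then maximize or minimize coverage under any number of different constraints, with no further loss of privacy.

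We also prove a matching lower bound. It holds under approximate privacy, and the output need not be a set system. Call a function $F$ an \emph{$(\eta,\Delta)$-approximation of order $k$} for $\cS$ if $|F(A)-\cov_\cS(A)|\le\eta\cdot\cov_\cS(A)+\Delta$ whenever $|A|\le k$, and write
$$\Lambda_k=k\log(2k)\log(em/k).$$

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ for which the following holds. Let $k\ge2$, $\epsilon,\eta\in(0,c]$, $\delta\le\epsilon/k$, $m\ge2k/\eta^2$, and $n\ge\Lambda_k/(\eta^2\epsilon)$. If an $(\epsilon,\delta)$-edge differentially private algorithm outputs an $(\eta,\Delta)$-approximation of order $k$ with probability at least $2/3$ on every input, then
$$\Delta=\Omega\left(\frac{k\log(2k)\log(\eta^2m/k)}{\eta\epsilon}\right).$$
\end{theorem}

If in addition $m\ge k/\eta^3$, the optimal additive error is therefore $\Theta(\Lambda_k/(\eta\epsilon))$. For comparison, the exponential mechanism solves one Max Cover instance with error $O(k\log(em/k)/\epsilon)$. At fixed $\eta$, publishing every value costs a further factor of $\Theta(\log k)$.

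Edge-privacy for set systems is the same as \emph{per-attribute privacy} for a table with $n$ rows and $m$ binary attributes. Our main subroutine applies to all queries on such a table which read few attributes.

\begin{theorem}\label{thm:marginals}
Let $\Phi$ be a finite family of functions $\phi:\{0,1\}^m\to[0,1]$, each depending on at most $k$ coordinates. There is an algorithm with pure per-attribute privacy parameter $\epsilon$ which outputs a distribution on $\{0,1\}^m$ such that, with probability at least $1-\beta$, the mean of every $\phi\in\Phi$ differs from its average over the rows by at most
$$32\sqrt{\frac{\log(4k)\log(4|\Phi|/\beta)}{\epsilon n}}.$$
\end{theorem}

In particular, $n=O(\Lambda_k/(\alpha^2\epsilon))$ rows suffice to release all $k$-way marginals with maximum error $\alpha$. Corollary~\ref{cor:lower} shows that this rate is tight in high dimension. Ghazi, Kumar, Manurangsi, and Steinke~\cite[Section 4.2]{GKMS23} used $O(k^{3/2}\log(m)/(\alpha^2\epsilon))$ rows, under concentrated privacy, to bound the \emph{average} error over any $\lfloor m/k\rfloor$ marginals on disjoint attributes. They left a maximum error bound as an open problem. Theorem~\ref{thm:marginals} gives one for binary attributes, with fewer rows and under pure privacy.

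Finally, taking the sets to be the neighborhoods in a graph gives a vertex analogue of private cut approximation. Here $N_G(A)$ is the set of vertices with a neighbor in $A$.

\begin{corollary}\label{cor:graph}
Given a graph $G$ on $m\ge 2$ vertices, an $\epsilon$-edge differentially private algorithm can output a graph $\hat G$ such that, with probability at least $1-1/m$, every vertex set $A$ satisfies $|N_{\hat G}(A)|=(1\pm\eta)|N_G(A)|\pm O(|A|\log^2(m)/(\eta\epsilon))$.
\end{corollary}

Our algorithms are not efficient, and some inefficiency is unavoidable. Assuming one-way functions, Ullman and Vadhan~\cite{UV11} showed that no polynomial-time algorithm which protects whole rows can turn $\text{poly}(m)$ rows into synthetic data with a small constant error on all two-way marginals. An implementation of Theorem~\ref{thm:main} in time $\text{poly}(n,m,1/\epsilon)$ would be such an algorithm: take $k=2$, $\epsilon=1/m$, $n=m^2$, and a small constant $\eta$, and apply group privacy. We leave open whether polynomial time is possible for constant $\epsilon$.

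\subsection{Related Work}

Private coverage problems go back to Gupta et al.~\cite{GLMRT10}, who worked with node-privacy. After the edge model appeared in~\cite{DL24}, Ghazi et al.~\cite{GKKMS24} obtained ratio $1-1/e-\eta$ and additive error $O(k\log(m)/(\eta\epsilon))$ for Max Cover under pure node-privacy. Thus the two models behave alike for maximization. Our results show that they are far apart for data release (see Example~\ref{ex:node}).

Coverage values are counting queries, so general query release methods apply to them. Under pure privacy, the recent algorithms of Fitzsimons~\cite{Fit26} and Zou~\cite{Zou26} give error $O(\sqrt{nmk\log(m)/\epsilon})$ on unions of $k$ sets. Under approximate privacy, the relative-error algorithm of~\cite{PREM25} gives additive error $k\sqrt m/(\eta\epsilon)$ times logarithmic factors. These methods protect whole rows, which forces a polynomial dependence on $m$. The closest work in our privacy model is~\cite{GKMS23}, discussed above. Mixed multiplicative and additive guarantees have also been studied for graph cuts; see~\cite{EKK26,LM26} for recent bounds.

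We use several existing ideas. Our subroutine is an exponential mechanism~\cite{MT07} whose candidates are built by multiplicative weights updates~\cite{HR10,HLM12}. Fitzsimons~\cite{Fit26} also samples a whole sequence of updates at once, but from a different distribution, obtained by maximizing a discounted likelihood over all databases. Scoring a candidate by its log-likelihood is standard in private posterior sampling~\cite{DNMR14,WFS15}. Combining multiplicative weights with relative entropy projections is also known~\cite{HW01}, and was used for analyst privacy in~\cite{HRU13}. Our contribution is to project onto the possible output distributions of randomized response, and to prove accuracy by a Peierls-type argument which compares each candidate with its own extensions. Sampling the universe at geometric rates comes from distinct-element counting~\cite{FM85}. The lower bound follows the tradition of reconstruction and packing arguments~\cite{DN03,KRSU10,HT10}.

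\section{Preliminaries}

\subsection{Differential Privacy Background}

The universe $\cU$ and the number of sets $m$ are public.

\begin{definition}[\cite{DL24}]
Two set systems are \emph{edge-neighbors} if one is obtained from the other by inserting one element into one set. An algorithm $\cM$ is \emph{$(\epsilon,\delta)$-edge differentially private} if
$$\Pr[\cM(\cS)\in Y]\le e^\epsilon\Pr[\cM(\cS')\in Y]+\delta$$
for all edge-neighbors $\cS,\cS'$ and all events $Y$. We omit $\delta$ when it is zero.
\end{definition}

We need the following standard facts; see~\cite{DR14}. The last one is the usual group privacy bound, integrated over the level sets of $\psi$.

\begin{lemma}\label{lem:basic}
Post-processing preserves privacy, and the parameters $\epsilon$ of independently run algorithms add up. If $\cM$ is $(\epsilon,\delta)$-edge differentially private and $\cS,\cS'$ differ in at most $t$ memberships, then every $[0,1]$-valued function $\psi$ satisfies
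$$\E[\psi(\cM(\cS))]\le e^{t\epsilon}\left(\E[\psi(\cM(\cS'))]+t\delta\right).$$
\end{lemma}

\subsection{Edge-privacy vs.\ Node-privacy for Data Release}

Under node-privacy, the set system is public and the private input is the subset of elements which count towards coverage. Neighboring inputs differ in one element. A standard packing argument~\cite{HT10} rules out Theorem~\ref{thm:main} in that model, even for $k=1$.

\begin{example}\label{ex:node}
Suppose that an $\epsilon$-node private algorithm gives a $(1/2,\Delta)$-approximation of order $1$ with probability $2/3$, and let $b=\lfloor4\Delta\rfloor+1$. For each $I\subseteq[m]$, create $b$ elements which lie in exactly the sets indexed by $I$. If the private input consists of these $b$ elements, then comparing the answers with $b/4$ recovers $I$ with probability $2/3$. By group privacy, on the empty input this procedure returns each of the $2^m$ sets $I$ with probability at least $\frac23e^{-\epsilon b}$. Hence $\Delta=\Omega(m/\epsilon)$ for $\epsilon\le1$ and $m\ge4$.
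\end{example}

\subsection{Smooth Distributions}

For a distribution $p$ and a function $q$ on $\{0,1\}^m$, we write $q(p)=\E_{y\sim p}[q(y)]$. The relative entropy is $\KL(\mu\|p)=\sum_y\mu(y)\log(\mu(y)/p(y))$.

\begin{definition}
Let $\rho\in(0,1/4]$. For a distribution $\nu$ on $\{0,1\}^m$, let $T_\rho\nu$ be the law of a sample from $\nu$ after each bit is flipped independently with probability $\rho$. Distributions of the form $T_\rho\nu$ are called \emph{$\rho$-smooth}.
\end{definition}

The $\rho$-smooth distributions have full support and form a compact convex set which contains the uniform distribution. If $p$ is $\rho$-smooth and $y,y'$ differ in one coordinate, then
\begin{align}
|\log p(y)-\log p(y')|\le\log(1/\rho).\label{eq:lipschitz}
\end{align}
Indeed, from any starting point, the probabilities of reaching $y$ and $y'$ differ by a factor of $(1-\rho)/\rho$.

For a distribution $\tilde p$ with full support, let $\Pi_\rho(\tilde p)$ be the $\rho$-smooth distribution $p$ which minimizes $\KL(p\|\tilde p)$. The Pythagorean inequality for projections onto closed convex sets~\cite{Csi75} gives the following.

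\begin{lemma}\label{lem:pythagoras}
If $\mu$ is $\rho$-smooth and $p=\Pi_\rho(\tilde p)$, then $\KL(\mu\|\tilde p)\ge\KL(\mu\|p)+\KL(p\|\tilde p)\ge\KL(\mu\|p)$.
\end{lemma}

\section{Private Fitting of Smooth Distributions}

Our main subroutine receives a distribution $\nu_\cS$ which depends on the private input, and outputs an approximation of its noisy version $T_\rho\nu_\cS$. We will use the same light noise $\rho\approx1/k$ as in Example~\ref{ex:rr}, but no noisy row is ever published. The purpose of the noise is to let us search among smooth distributions only. By (\ref{eq:lipschitz}), the log-likelihood of a smooth distribution is insensitive to one membership, however many updates were used to build it.

\begin{definition}
A map $\cS\mapsto\nu_\cS$ from set systems to distributions on $\{0,1\}^m$ has \emph{sensitivity $1/N$} if, for all edge-neighbors $\cS,\cS'$, there is a coupling of $\nu_\cS$ and $\nu_{\cS'}$ with expected Hamming distance at most $1/N$.
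\end{definition}

Fix a finite family $\cQ$ of queries $q:\{0,1\}^m\to[0,1]$, with weights $\pi_q>0$ that sum to at most $1$. An \emph{update} is a pair $u=(q,\sigma)\in\cQ\times\{-1,1\}$. Its weight is $w_u=\pi_q/4$, so that $\sum_uw_u\le1/2$. For a sequence of updates $\theta$, let $w(\theta)$ be the product of their weights, and let $\theta u$ be the result of appending $u$ to $\theta$.

\begin{algorithm}[h]
\caption{DP-Fit}
\label{alg:fit}
\textbf{Input:} Set system $\cS$, a map $\cS\mapsto\nu_\cS$ of sensitivity $1/N$, weighted queries $(\cQ,\pi)$, noise rate $\rho\in(0,1/4]$, step size $s\in(0,1/2]$, and parameters $\epsilon>0$, $\beta\in(0,1)$\\
\textbf{Output:} A $\rho$-smooth distribution\\
\begin{algorithmic}[1]
\STATE Set $\mu\leftarrow T_\rho\nu_\cS$, $\lambda\leftarrow\epsilon N/(2\log(1/\rho))$, and $H\leftarrow\lceil\lambda m+\log_2(2/\beta)\rceil$.
\STATE Let $p_\emptyset$ be the uniform distribution on $\{0,1\}^m$.
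\FOR{each sequence $\theta$ of length $0,\ldots,H-1$ and each update $u=(q,\sigma)$}
\STATE Let $\tilde p_{\theta u}$ be the distribution proportional to $p_\theta(y)\exp(\sigma sq(y))$, and set $p_{\theta u}\leftarrow\Pi_\rho(\tilde p_{\theta u})$.
\ENDFOR
\STATE Sample a sequence $\theta$ of length at most $H$ with probability proportional to $W(\theta)=w(\theta)\exp(-\lambda\KL(\mu\|p_\theta))$.
\STATE Output $p_\theta$.
\end{algorithmic}
\end{algorithm}

The usual analysis of the exponential mechanism compares the output with the best candidate. That would lose a factor depending polynomially on $m$, since a good sequence may need $\Omega(m)$ updates. We instead show that the sampled sequence cannot be improved much by one more update. Define
$$\gain(\theta,u)=\KL(\mu\|p_\theta)-\KL(\mu\|p_{\theta u}).$$

\begin{lemma}\label{lem:local}
With probability at least $1-\beta$, the sampled sequence $\theta$ has length less than $H$ and satisfies $\lambda\cdot\gain(\theta,u)\le\log(1/(w_u^2\beta))$ for every update $u$.
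\end{lemma}
\begin{proof}
Let $Z$ be the sum of $W(\theta)$ over all sequences of length at most $H$. Since $\KL(\mu\|p_\emptyset)\le m\log2$, we have $Z\ge W(\emptyset)\ge2^{-\lambda m}$. Since $W(\theta)\le w(\theta)$, the sequences of length exactly $H$ contribute at most $(\sum_uw_u)^H\le2^{-H}$ to $Z$. They are thus sampled with probability at most $2^{\lambda m-H}\le\beta/2$.

Now fix $u$, and let $B_u$ be the set of sequences of length less than $H$ which violate the inequality for $u$. Every $\theta\in B_u$ satisfies
$$W(\theta u)=w_u\exp(\lambda\cdot\gain(\theta,u))\cdot W(\theta)\ge\frac{W(\theta)}{w_u\beta}.$$
The map $\theta\mapsto\theta u$ is injective, and each $\theta u$ has length at most $H$. Therefore
$$\sum_{\theta\in B_u}W(\theta)\le w_u\beta\sum_{\theta\in B_u}W(\theta u)\le w_u\beta Z.$$
Summing over $u$, the sampled sequence lies in some $B_u$ with probability at most $\beta/2$.
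\end{proof}

\begin{theorem}\label{thm:fit}
Algorithm~\ref{alg:fit} has the following properties:
\begin{itemize}
\item With probability at least $1-\beta$, its output $p$ satisfies, for all $q\in\cQ$,
$$|q(p)-q(\mu)|\le2s\cdot q(\mu)+\frac{8\log(1/\rho)}{s\epsilon N}\log\frac4{\pi_q\beta}.$$
\item It is $\epsilon$-edge differentially private.
\end{itemize}
\end{theorem}
\begin{proof}
Suppose that the event of Lemma~\ref{lem:local} holds, and let $p=p_\theta$ and $u=(q,\sigma)$. The target $\mu$ is $\rho$-smooth, so Lemma~\ref{lem:pythagoras} gives
\begin{align*}
\gain(\theta,u)&\ge\KL(\mu\|p)-\KL(\mu\|\tilde p_{\theta u})\\
&=\sigma s\cdot q(\mu)-\log\E_{y\sim p}[e^{\sigma sq(y)}]\\
&\ge\sigma s\cdot(q(\mu)-q(p))-s^2q(p).
\end{align*}
The last step uses $\log x\le x-1$, the bound $e^z\le1+z+z^2$ for $|z|\le1$, and $q(y)^2\le q(y)$. By Lemma~\ref{lem:local}, the gain is at most $\lambda^{-1}\log(16/(\pi_q^2\beta))$, which is at most $\gamma=2\lambda^{-1}\log(4/(\pi_q\beta))$. Using both signs $\sigma$, we get
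$$|q(p)-q(\mu)|\le s\cdot q(p)+\gamma/s\le s\cdot q(\mu)+\tfrac12|q(p)-q(\mu)|+\gamma/s.$$
Rearranging and substituting the value of $\lambda$ proves the first property.

For privacy, note that the sequences, their weights $w(\theta)$, and the distributions $p_\theta$ do not depend on $\cS$. The entropy of $\mu$ contributes the same factor to every $W(\theta)$. Hence $\theta$ is sampled with probability proportional to
\begin{align}
w(\theta)\exp\left(\lambda\,\E_{y\sim\mu}[\log p_\theta(y)]\right).\label{eq:weight}
\end{align}
Let $\cS,\cS'$ be edge-neighbors. Couple $\nu_\cS$ with $\nu_{\cS'}$ and apply the same flips to both samples. This couples $T_\rho\nu_\cS$ with $T_\rho\nu_{\cS'}$ at expected Hamming distance at most $1/N$. Each $p_\theta$ is $\rho$-smooth, so by (\ref{eq:lipschitz}) the expectation in (\ref{eq:weight}) changes by at most $\log(1/\rho)/N$. Each weight (\ref{eq:weight}), and therefore also their sum, changes by a factor of at most $e^{\epsilon/2}$. The probability of each $\theta$ thus changes by a factor of at most $e^\epsilon$.
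\end{proof}

\section{Differentially Private Synthetic Set Systems and Marginals}

Running DP-Fit on the rows of the table gives an error which grows with $n$, since the noise adds about $\rho n$ elements to every small set. To avoid this, we merge rows. For a real number $N>0$, choose a random subset $P\subseteq\cU$ which contains each element independently with probability $1-e^{-1/N}$. Let $\nu^N_\cS$ be the law of the vector $x\in\{0,1\}^m$ with $x_i=1$ exactly when $S_i\cap P\ne\emptyset$. This distribution carries information about unions of size around $N$. We fit it for geometrically increasing values of $N$, and then output any set system which agrees with all of the fits.

We use the following parameters, where $1\le a\le k$:
$$\rho=\frac1{4k},\qquad r=\frac\rho{1-\rho}\le\frac1{3k},\qquad s=\frac\eta{324},\qquad\ell(a)=a\log\frac{em}a+\log\frac1\beta,$$
$$\tau_a=\frac{\ell(a)}{\ell(k)},\qquad N_j=4^j\cdot\frac{80\log(4k)\,\ell(k)}{s^2\epsilon}.$$
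On $[1,m]$, the function $\ell(a)$ is increasing and at least $1$, while $\ell(a)/a$ is decreasing. Hence $a/k\le\tau_a\le1$. For each $A\subseteq[m]$ with $1\le|A|\le k$, the family $\cQ$ contains the query $q_A$ with weight $\pi_A$, where
$$q_A(y)=\frac12\Big(1-\prod_{i\in A}(-r)^{y_i}\Big)\in[0,1],\qquad\pi_A=2^{-|A|}\binom m{|A|}^{-1}.$$
These weights sum to at most $1$.

\begin{algorithm}[h]
\caption{Differentially Private Synthetic Set System}
\label{alg:main}
\textbf{Input:} Universe $\cU$, set system $\cS$, and parameters $k,\epsilon,\eta,\beta$\\
\begin{algorithmic}[1]
\STATE Let $J\ge0$ be the least integer with $N_J\ge n$.
\FOR{$j=0,\ldots,J$}
\STATE Let $p_j$ be the output of DP-Fit on $\nu_\cS^{N_j}$ with parameters $N_j,\cQ,\pi,\rho,s$, privacy $\epsilon_j=\epsilon/2^{j+1}$, and failure probability $\beta_j=\beta/2^{j+1}$.
\ENDFOR
\STATE Output the lexicographically first set system which is consistent with $p_0,\ldots,p_J$ (Definition~\ref{def:consistent}). If there is none, output $m$ empty sets.
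\end{algorithmic}
\end{algorithm}

\subsection{Consistent Set Systems}

The queries $q_A$ are chosen so that their means under noise depend only on the coverage of $A$. Define
$$G_{j,a}(t)=\tfrac12\left(1-(1-r)^ae^{-t/N_j}\right).$$

\begin{lemma}\label{lem:pool}
The map $\cS\mapsto\nu_\cS^{N_j}$ has sensitivity $1/N_j$, and $q_A(T_\rho\nu_\cS^{N_j})=G_{j,|A|}(\cov_\cS(A))$.
\end{lemma}
\begin{proof}
Use the same subset $P$ for two edge-neighbors. The resulting vectors differ in at most one coordinate, and only if $P$ contains the inserted element. This has probability $1-e^{-1/N_j}\le1/N_j$.

For the identity, let $y$ be a noisy copy of $x$. If $x_i=1$, then $\E[(-r)^{y_i}]=\rho-(1-\rho)r=0$. If $x_i=0$, then $\E[(-r)^{y_i}]=1-\rho-\rho r=1-r$. The flips are independent, so given $x$, the product in $q_A$ has mean $(1-r)^{|A|}$ if $x$ vanishes on $A$, and mean $0$ otherwise. Finally, $x$ vanishes on $A$ exactly when $P$ misses $\bigcup_{i\in A}S_i$, which has probability $\exp(-\cov_\cS(A)/N_j)$.
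\end{proof}

\begin{definition}\label{def:consistent}
A system $\cT$ of $m$ subsets of $\cU$ is \emph{consistent} with $p_0,\ldots,p_J$ if, for all $0\le j\le J$ and all $A$ with $1\le|A|\le k$,
$$\left|q_A(p_j)-G_{j,|A|}(\cov_\cT(A))\right|\le s\left(\frac{\cov_\cT(A)}{N_j}+2\tau_{|A|}\right).$$
\end{definition}

Consistency determines the coverage function up to the error that we are aiming for.

\begin{lemma}\label{lem:consistent}
If $\cS$ and $\cT$ are both consistent with $p_0,\ldots,p_J$, then every $A$ with $1\le|A|\le k$ satisfies
$$|\cov_\cT(A)-\cov_\cS(A)|\le\eta\cdot\cov_\cS(A)+O\left(\frac{\log(2k)\,\ell(|A|)}{\eta\epsilon}\right).$$
\end{lemma}
\begin{proof}
Write $a=|A|$, $t=\cov_\cS(A)$, $t'=\cov_\cT(A)$, and $M=\max\{t,t'\}\le n$. Let $j\ge0$ be the least index with $N_j\ge M$, so that $j\le J$. Since $(1-r)^a\ge1-ra\ge2/3$, the derivative of $G_{j,a}$ on $[0,N_j]$ is at least $1/(3eN_j)\ge1/(9N_j)$. By consistency and the triangle inequality,
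$$|t-t'|\le9N_j\cdot|G_{j,a}(t)-G_{j,a}(t')|\le18sM+36s\tau_aN_j.$$
If $j\ge1$, then $N_j<4M$, and the right side is at most $162sM$. So for every value of $j$,
$$|t-t'|\le162sM+36s\tau_aN_0\le\frac\eta2\left(t+|t-t'|\right)+36s\tau_aN_0.$$
As $\eta<1$, this gives $|t-t'|\le\eta t+72s\tau_aN_0$. It remains to note that $s\tau_aN_0=80\log(4k)\,\ell(a)/(s\epsilon)$.
\end{proof}

\subsection{Privacy and Utility Guarantees}

\begin{theorem}\label{thm:privacy}
The output of Algorithm~\ref{alg:main} satisfies $\epsilon$-edge differential privacy.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:pool} and Theorem~\ref{thm:fit}, the call which produces $p_j$ is $\epsilon_j$-edge differentially private, and $\sum_j\epsilon_j\le\epsilon$. The last line reads only $p_0,\ldots,p_J$. Lemma~\ref{lem:basic} completes the proof.
\end{proof}

\begin{theorem}\label{thm:utility}
With probability at least $1-\beta$, the input $\cS$ is consistent with $p_0,\ldots,p_J$.
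\end{theorem}
\begin{proof}
Since $\sum_j\beta_j\le\beta$, we may assume that the accuracy bound of Theorem~\ref{thm:fit} holds in every call. Fix $j$ and $A$, and write $a=|A|$ and $t=\cov_\cS(A)$. By Lemma~\ref{lem:pool},
\begin{align}
|q_A(p_j)-G_{j,a}(t)|\le2s\cdot G_{j,a}(t)+\frac{8\log(4k)}{s\epsilon_jN_j}\log\frac4{\pi_A\beta_j}.\label{eq:level}
\end{align}
For the first term, we have $2G_{j,a}(t)\le ra+t/N_j\le\tau_a+t/N_j$. For the second term, $\binom ma\le(em/a)^a$ and $\ell(a)\ge1$ give
$$\log\frac4{\pi_A\beta_j}\le2\ell(a)+(j+3)\log2\le(j+5)\,\ell(a)\le5\cdot2^j\ell(a).$$
Also $\epsilon_jN_j=2^{j-1}\epsilon N_0$, so the second term is at most $80\log(4k)\,\ell(a)/(s\epsilon N_0)=s\tau_a$. The right side of (\ref{eq:level}) is therefore at most $s(t/N_j+2\tau_a)$.
\end{proof}

When $\cS$ is consistent, the algorithm outputs some consistent system. Theorem~\ref{thm:main} now follows from Theorems~\ref{thm:privacy} and~\ref{thm:utility} and Lemma~\ref{lem:consistent}.

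For Corollary~\ref{cor:graph}, let $S_v$ be the neighborhood of the vertex $v$. One graph edge corresponds to two memberships, so we run Algorithm~\ref{alg:main} with privacy parameter $\epsilon/2$, $k=m$, and $\beta=1/m$. In the last line we search only among neighborhood systems of graphs. The input is one of these, so the analysis is unchanged.

\subsection{Marginals under Per-Attribute Privacy}

The row of an element is the vector in $\{0,1\}^m$ which indicates the sets containing it. Changing one attribute of one row is then the same as passing to an edge-neighbor.

\begin{proof}[Proof of Theorem~\ref{thm:marginals}]
Let $\nu_\cS$ be the law of a uniformly random row; this map has sensitivity $1/n$. Let $\rho=1/(4k)$. The transition matrix of a single bit flip has the inverse
$$K=\frac1{1-2\rho}\begin{pmatrix}1-\rho&-\rho\\-\rho&1-\rho\end{pmatrix},$$
whose rows have $\ell_1$-norm $1/(1-2\rho)$. For $\phi\in\Phi$ depending on a set $I$ of at most $k$ coordinates, put
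$$\tilde\phi(y)=\sum_{x\in\{0,1\}^I}\phi(x)\prod_{i\in I}K(y_i,x_i).$$
Then $\tilde\phi(T_\rho\nu)=\phi(\nu)$ for every distribution $\nu$, and $|\tilde\phi(y)|\le(1-2\rho)^{-k}\le2$. So the query $q_\phi=(\tilde\phi+2)/4$ takes values in $[0,1]$.

Let $\xi=\log(4k)\log(4|\Phi|/\beta)/(\epsilon n)$. We may assume $\sqrt\xi\le1/4$, since otherwise the claim is trivial. Run DP-Fit on the queries $q_\phi$ with weights $1/|\Phi|$ and step size $s=2\sqrt\xi$. Its output is $p=T_\rho\hat\nu$ for a unique distribution $\hat\nu$, and we release $\hat\nu$. By Theorem~\ref{thm:fit}, this is private, and with probability at least $1-\beta$ every $\phi\in\Phi$ satisfies
\[|\phi(\hat\nu)-\phi(\nu_\cS)|=4\,|q_\phi(p)-q_\phi(T_\rho\nu_\cS)|\le4(2s+8\xi/s)=32\sqrt\xi.\qedhere\]
\end{proof}

\section{Lower Bounds}

We divide the universe into blocks of about $\log(k)/\epsilon$ elements and secretly place each block in one of about $k$ sets. The blocks are too small for a private algorithm to reveal where they were placed. On the other hand, accurate coverage values will reveal most of this information. We first construct the test sets used in the reconstruction.

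\begin{lemma}\label{lem:tests}
For each integer $h\ge1$, there is a list $\mathcal R$ of $200h$ subsets of $[h]$ such that every $v\in\{-1,0,1\}^h$ satisfies
$$\frac1{|\mathcal R|}\sum_{R\in\mathcal R}\Big|\sum_{t\in R}v_t\Big|\ge\frac{\|v\|_1}{100\sqrt h}.$$
\end{lemma}
\begin{proof}
Fix $v\ne0$. For a uniformly random $R$, we have $\sum_{t\in R}v_t=\frac12\sum_tv_t+\frac12X$, where $X$ is the sum of the $v_t$ with independent uniform signs. Since $\E[X^2]=\|v\|_2^2$ and $\E[X^4]\le3\|v\|_2^4$, the Paley--Zygmund inequality gives $\Pr[|X|\ge\|v\|_2/2]\ge3/16$. As $X$ is symmetric, we get $|\sum_{t\in R}v_t|\ge\|v\|_2/4$ with probability at least $3/32$.

Now draw $200h$ independent sets. By a Chernoff bound, the probability that less than a $3/64$ fraction of them have this property is at most $\exp(-200h\cdot\frac3{32}\cdot\frac18)<3^{-h}$. So some list has at least this fraction for every $v$. For that list, the average is at least $3\|v\|_2/256\ge\|v\|_1/(100\sqrt h)$.
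\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $c=1/19200$ and define the positive integers
$$d=\lfloor\log_2k\rfloor,\quad g=\lfloor k/2\rfloor,\quad L=\lfloor\log_2(\eta^2m/k)\rfloor,\quad h=\lfloor c^2/\eta^2\rfloor,\quad b=\lfloor d/(128\epsilon)\rfloor.$$
Take $D=gLh$ disjoint blocks of $b$ elements each, indexed by $(j,l,t)\in[g]\times[L]\times[h]$. There are enough elements, since $bD\le\Lambda_k/(\eta^2\epsilon)\le n$. Let $\mathcal R$ be the list from Lemma~\ref{lem:tests}. A \emph{labeling} $z$ gives each block $B$ a label $z(B)\in\{0,1\}^d$. It defines a set system $\cS_z$ with two kinds of sets:
\begin{itemize}
\item For $y\in\{0,1\}^d$, the set $P_y$ is the union of the blocks with label $y$.
\item For $j\in[g]$, $I\subseteq[L]$, and $R\in\mathcal R$, the set $V_{j,I,R}$ is the union of the blocks $(j,l,t)$ with $(l,t)\notin I\times R$. These sets do not depend on $z$.
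\end{itemize}
This gives $2^d+200hg2^L\le k+100c^2m\le m$ sets, and we leave the remaining sets empty.

Choose $z$ uniformly at random and run the algorithm on $\cS_z$. Let $\hat z$ be the first labeling such that the output is an $(\eta,\Delta)$-approximation of order $k$ for $\cS_{\hat z}$, or a fixed labeling if there is none. We bound the fraction of the $dD$ label bits on which $z$ and $\hat z$ disagree from both sides.

\begin{claim}\label{claim:accurate}
Whenever the algorithm is accurate, this fraction is at most $\kappa=400\sqrt h\,(\eta+\Delta/(bD))$.
\end{claim}

To prove the claim, fix a bit position $i\in[d]$. For $\Sigma\subseteq[g]\times[L]$ and $R\in\mathcal R$, let $A$ consist of the sets $P_y$ with $y_i=1$ and the sets $V_{j,\Sigma_j,R}$ for $j\in[g]$, where $\Sigma_j=\{l:(j,l)\in\Sigma\}$. Then $|A|=2^{d-1}+g\le k$. The sets of the second kind cover exactly the blocks outside $\Sigma\times R$, so
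$$\cov_{\cS_z}(A)=b\Big(D-|\Sigma||R|+\sum_{B\in\Sigma\times R}z_i(B)\Big).$$
The output approximates both $\cS_z$ and $\cS_{\hat z}$, and all coverage values are at most $bD$. Thus $v=z_i-\hat z_i\in\{-1,0,1\}^D$ satisfies
\begin{align}
\Big|\sum_{B\in\Sigma\times R}v(B)\Big|\le2\left(\eta D+\Delta/b\right)\qquad\text{for all }\Sigma\text{ and }R.\label{eq:agree}
\end{align}
Apply Lemma~\ref{lem:tests} to each vector $v(j,l,\cdot)$ and sum over $(j,l)$. Some $R\in\mathcal R$ then has $\sum_{j,l}|\sum_{t\in R}v(j,l,t)|\ge\|v\|_1/(100\sqrt h)$. Let $\Sigma$ consist of the pairs whose inner sum is positive, or of those whose inner sum is negative, whichever contribute more. The left side of (\ref{eq:agree}) is then at least $\|v\|_1/(200\sqrt h)$. Hence $\|v\|_1\le\kappa D$ for each $i$, which proves Claim~\ref{claim:accurate}.

\begin{claim}\label{claim:private}
The expected fraction of bits on which $z$ and $\hat z$ disagree is at least $3/8$.
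\end{claim}

Fix a block $B$ and condition on all other labels. Let $Y$ be the Hamming distance between $z(B)$ and $\hat z(B)$. Changing the label of $B$ from $y$ to $0^d$ changes at most $2b$ memberships. Apply Lemma~\ref{lem:basic} to these two inputs with $\psi=\exp(-\|\hat z(B)-y\|_1/2)$, and average over $y$. On the second input, $\hat z(B)$ is independent of $y$, so its distance from $y$ is binomial with parameters $d$ and $1/2$. This gives
$$\E[e^{-Y/2}]\le e^{2b\epsilon}\left(\Big(\frac{1+e^{-1/2}}2\Big)^d+2b\delta\right).$$
We have $(1+e^{-1/2})/2=e^{-1/4}\cosh(1/4)\le e^{-7/32}$ and $2b\epsilon\le d/64$. Since $\delta\le\epsilon/k\le\epsilon2^{-d}$, we also have $2b\delta\le(d/64)e^{-7d/32}$. Therefore
$$\E[e^{-Y/2}]\le e^{d/64}\,(1+d/64)\,e^{-7d/32}\le e^{-3d/16}.$$
Jensen's inequality gives $\E[Y]\ge3d/8$, which proves Claim~\ref{claim:private}.

The algorithm is inaccurate with probability at most $1/3$, so the two claims imply $\kappa\ge3/8-1/3=1/24$. Since $400\sqrt h\,\eta\le400c=1/48$, we conclude that
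\[\Delta\ge\frac{bD}{19200\sqrt h}=c\cdot bgL\sqrt h=\Omega\left(\frac{k\log(2k)\log(\eta^2m/k)}{\eta\epsilon}\right).\qedhere\]
\end{proof}

The same instances show that Theorem~\ref{thm:marginals} is tight for $k$-way marginals, by which we mean conjunctions of at most $k$ literals.

\begin{corollary}\label{cor:lower}
Let $k\ge2$ and $\epsilon\le c$, and suppose that $\eta=\sqrt{\Lambda_k/(\epsilon n)}$ lies in $[(k/m)^{1/3},c]$. Under per-attribute privacy with parameter $\epsilon$, the best maximum error on $k$-way marginals that can be achieved with probability $2/3$ is $\Theta(\sqrt{\Lambda_k/(\epsilon n)})$.
\end{corollary}
\begin{proof}
There are at most $(2em/k)^k$ marginals, so Theorem~\ref{thm:marginals} gives the upper bound. For the lower bound, note that $1-\cov_\cS(A)/n$ is a marginal. Maximum error $\alpha$ therefore yields an $(\eta,\alpha n)$-approximation of order $k$. Since $\eta^2m/k\ge(m/k)^{1/3}\ge2$, Theorem~\ref{thm:lower} gives $\alpha n=\Omega(\Lambda_k/(\eta\epsilon))=\Omega(\eta n)$.
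\end{proof}

\begin{thebibliography}{GKKMS24}

\bibitem[Csi75]{Csi75} I.~Csisz\'ar. $I$-divergence geometry of probability distributions and minimization problems. \emph{Annals of Probability}, 3(1):146--158, 1975.

\bibitem[DL24]{DL24} L.~Dhulipala and G.~Z. Li. Fine-grained privacy guarantees for coverage problems. arXiv:2403.03337, 2024.

\bibitem[DN03]{DN03} I.~Dinur and K.~Nissim. Revealing information while preserving privacy. In \emph{PODS}, 2003.

\bibitem[DNMR14]{DNMR14} C.~Dimitrakakis, B.~Nelson, A.~Mitrokotsa, and B.~Rubinstein. Robust and private Bayesian inference. In \emph{ALT}, 2014.

\bibitem[DR14]{DR14} C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. \emph{Foundations and Trends in Theoretical Computer Science}, 9(3--4), 2014.

\bibitem[EKK+26]{EKK26} M.~Eli\'a\v{s}, G.~Kamath, J.~Kulkarni, G.~Z. Li, J.~Liu, S.~Mahabadi, P.~Peng, J.~Tarnawski, H.~Xu, and Z.~Zou. Polynomial-time differentially private synthetic graph release with nearly-linear additive error. arXiv:2611.06670, 2026.

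\bibitem[Fit26]{Fit26} J.~Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418, 2026.

\bibitem[FM85]{FM85} P.~Flajolet and G.~N. Martin. Probabilistic counting algorithms for data base applications. \emph{Journal of Computer and System Sciences}, 31(2):182--209, 1985.

\bibitem[GGK+25]{PREM25} B.~Ghazi, C.~Guzm\'an, P.~Kamath, A.~Knop, R.~Kumar, P.~Manurangsi, and S.~Sachdeva. PREM: Privately answering statistical queries with relative error. arXiv:2502.14809, 2025.

\bibitem[GKK+24]{GKKMS24} B.~Ghazi, P.~Kamath, R.~Kumar, P.~Manurangsi, and A.~Sealfon. Individualized privacy accounting via subsampling with applications in combinatorial optimization. In \emph{ICML}, 2024.

\bibitem[GKMS23]{GKMS23} B.~Ghazi, R.~Kumar, P.~Manurangsi, and T.~Steinke. Algorithms with more granular differential privacy guarantees. In \emph{ITCS}, 2023. arXiv:2209.04053.

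\bibitem[GLM+10]{GLMRT10} A.~Gupta, K.~Ligett, F.~McSherry, A.~Roth, and K.~Talwar. Differentially private combinatorial optimization. In \emph{SODA}, 2010.

\bibitem[HLM12]{HLM12} M.~Hardt, K.~Ligett, and F.~McSherry. A simple and practical algorithm for differentially private data release. In \emph{NIPS}, 2012.

\bibitem[HR10]{HR10} M.~Hardt and G.~N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In \emph{FOCS}, 2010.

\bibitem[HRU13]{HRU13} J.~Hsu, A.~Roth, and J.~Ullman. Differential privacy for the analyst via private equilibrium computation. In \emph{STOC}, 2013.

\bibitem[HT10]{HT10} M.~Hardt and K.~Talwar. On the geometry of differential privacy. In \emph{STOC}, 2010.

\bibitem[HW01]{HW01} M.~Herbster and M.~K. Warmuth. Tracking the best linear predictor. \emph{Journal of Machine Learning Research}, 1:281--309, 2001.

\bibitem[KRSU10]{KRSU10} S.~P. Kasiviswanathan, M.~Rudelson, A.~Smith, and J.~Ullman. The price of privately releasing contingency tables and the spectra of random matrices with correlated rows. In \emph{STOC}, 2010.

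\bibitem[LM26]{LM26} C.~Liu and B.~Meng. Tight bounds for differentially private cut release. arXiv:2611.19538, 2026.

\bibitem[MT07]{MT07} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.

\bibitem[UV11]{UV11} J.~Ullman and S.~Vadhan. PCPs and the hardness of generating private synthetic data. In \emph{TCC}, 2011.

\bibitem[WFS15]{WFS15} Y.-X. Wang, S.~E. Fienberg, and A.~Smola. Privacy for free: Posterior sampling and stochastic gradient Monte Carlo. In \emph{ICML}, 2015.

\bibitem[Zou26]{Zou26} Z.~Zou. Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721, 2026.

\end{thebibliography}

\end{document}
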